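\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\TV}[2]{\left\|#1-#2\right\|_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mis}{\mathrm{Mis}}
\newcommand{\MF}{\widehat{MF}}
\newcommand{\OF}{\widehat{OF}}
\newcommand{\Rate}{\widehat{\Psi}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Yo}{Y^\circ}
\newcommand{\Oo}{O^\circ}
\newcommand{\eps}{\varepsilon}

\title{Calibrated Language Models Must Hallucinate\\ What They Cannot Store}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

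\begin{abstract}
Language models fabricate even those kinds of facts that their training data repeat many times. Kalai and Vempala showed that a calibrated model must hallucinate at about the rate at which facts occur exactly once in training, and that no larger bound holds for a model that can memorize its corpus. This work strengthens their main theorem by a term for facts that were seen but not retained. For a model with a bounded description length, the resulting lower bound can be close to $1$ when the monofact rate is $0$. It applies to semi-regular worlds and to every way of binning the model's probabilities.

For worlds that treat factoids symmetrically, with any profile of fact frequencies, we determine the optimal trade-off between hallucination and miscalibration, up to an additive error that vanishes for large corpora, large models and sparse facts. The optimal sum of the two is given by an explicit convex program in the training counts and the model's capacity. One algorithm, which does not know the world, attains it. In particular, partly remembering many facts is essentially no better than exactly remembering a well-chosen subset.
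\end{abstract}

\section{Introduction}

Invented references are among the most familiar hallucinations of Language Models (LMs), and they are a case that the missing-mass theory of hallucination leaves unexplained. \citet{KV} proved that a calibrated LM hallucinates at a rate of at least roughly $\MF$, the fraction of training documents whose fact occurs nowhere else in the corpus. A real article tends to be mentioned repeatedly, so for references $\MF$ should be small. They suggested limited model capacity as a possible cause of such hallucinations. This paper proves a bound that covers both causes and shows that it is optimal.

\paragraph{Capacity of generative models.}
A learning algorithm has \emph{capacity} $B$ if it has at most $e^B$ possible outputs. For example, $P$ parameters of 16 bits each give capacity $16P\ln 2$. Some restriction is needed to go beyond $\MF$, because a nearly calibrated algorithm that memorizes the corpus hallucinates at rate at most $\MF$ \citep[Section 7]{KV}.

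If an LM were a list of facts, a counting argument would bound the length of the list. But an LM can also narrow each fact down to a few candidates, use any number of confidence levels, and put frequent and rare facts in the same calibration bin. A lower bound has to handle all of these strategies.

\paragraph{Simplified setting.}
We work in the model of \citet{KV}. There is a large set $Y$ of plausible factoids, of which at most an $e^{-s}$ fraction are true. The corpus consists of $n$ independent, error-free documents, each stating at most one fact. Generation is unprompted.

\paragraph{Results.}
Discard the documents that state no fact, and those that state one of the $m$ most frequent \emph{repeated} facts. We call the fraction of the corpus that remains the \emph{overflow} estimate $\OF_m$. It is never less than $\MF$, and it equals $\MF$ once $m$ reaches the number of repeated facts. Our simplest bound (Corollary~\ref{cor:over}) says that in a regular world, with high probability,
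$$\text{Hallucination rate}\ \ge\ \OF_m-\text{Miscalibration}-\Oh\bigl(e^{-s}+n^{-1/2}\bigr),\qquad m\approx B/s .$$
The error terms have the same order as in the monofact bound.

For symmetric worlds we find the optimal rate. Let $\hat w(y)$ be a Good--Turing estimate of the probability of the observed fact $y$, and let $h$ be the binary entropy. Keeping each $y$ with probability $\alpha(y)$, for a total of $|\alpha|$ facts, turns out to cost
$$R(\alpha)\approx|\alpha|\ln\frac{e|Y|}{|\alpha|}-\sum_y h(\alpha(y))$$
nats. When every document states a fact, Corollary~\ref{cor:sharp} and Theorem~\ref{thm:upper} give
$$\min_{\text{capacity }B}\bigl(\text{Hallucination rate}+\text{Miscalibration}\bigr)\ \approx\ 1-\max_{R(\alpha)\le B}\sum_y\hat w(y)\alpha(y),$$
with expected error $\Oh\bigl(e^{-s}+n^{-1/6}+\ln(n|Y|)/\sqrt B\bigr)$. Every division of this total between the two kinds of error is attainable. Both lower bounds come from one inequality, Theorem~\ref{thm:main}, which has a free parameter $\tau\ge0$. Its case $\tau=0$ is Theorem~1 of \citet{KV}.

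\paragraph{Interpretation.}
Suppose there are $10^8$ equally popular references, each carrying 200 unpredictable bits, and each is repeated very often in the corpus. The monofact bound is then zero. Yet a calibrated model of $10^{10}$ bits must fabricate about half of the references it generates, and one of $10^9$ bits about 95\%. The latter budget is 10 bits per reference, enough for a Bloom filter to \emph{recognize} the references with under 1\% error. Generating arbitrary facts therefore takes far more memory than checking them.

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:prelim} and~\ref{sec:model} set up notation and the model, and Section~\ref{sec:guarantees} states the lower bounds. Section~\ref{sec:proof} proves the main theorem, Section~\ref{sec:upper} gives the matching algorithm, and Section~\ref{sec:cors} derives the corollaries. Section~\ref{sec:conc} discusses limitations. The Good--Turing estimates are in Appendix~\ref{sec:gt}.

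\section{Related work}\label{sec:related}

The closest work is \citet{KV}. We use their model, their notion of calibration and their treatment of unobserved factoids. Our upper bound adapts their memorizing algorithm.

\paragraph{Missing-mass bounds.}
\citet{MK} study the monofact bound experimentally and give an empirical variant. \citet{KNVZ} extend it to prompts and abstentions through a reduction from binary classification. Their reduction also applies to restricted model families, where it gives a bound in terms of the best classification error. As the Bloom filter example shows, classification can be accurate at capacities where generation is not. \citet{DS} bound hallucination by the probability that the model leaves its training set, and obtain missing-mass bounds under weaker regularity. The missing-mass bounds in these works vanish once all facts have been seen.

\paragraph{Memory as a cause of error.}
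Space bounds for approximate membership go back to \citet{Bloom} and \citet{Carter}. \citet{GL} connect them to hallucination through a rate--distortion theorem for scores on facts and non-facts. \citet{Xu} develop this view using conditional mutual information, and also consider rules and calibration. In the random-fact setting of these two papers, facts have no frequencies, all facts are observed, and errors are measured on scored queries. \citet{WXG} combine unseen queries and lossy storage in one tight bound, for question answering with uniformly distributed queries. For equally frequent facts, this line of work already suggests a price of about $s$ nats per generated fact.

The idea that a small model should keep the most frequent facts is also not new. It appears in the lossy dictionaries of \citet{PR}, and in analyses of knowledge acquisition and recall by \citet{Pan}, \citet{Gu} and \citet{Lee}. To our knowledge, earlier work does not determine the hallucination rate of calibrated generators of bounded capacity when the frequencies are arbitrary and must be learned from a finite corpus.

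\paragraph{Techniques.}
We use an inequality of \citet{KS}, the random covering argument of rate--distortion theory \citep{CK}, and a standard hybrid of the Good--Turing and empirical estimators \citep{Good,DM,OS}. The main new step turns calibration into a quadratic score, similar to the Brier score, whose exponential moment the Kearns--Saul inequality bounds with the right constant.

\section{Mathematical Preliminaries}\label{sec:prelim}

Logarithms are natural, $(z)_+=\max(z,0)$, and $h(z)=-z\ln z-(1-z)\ln(1-z)$. The notation $\Oh(\cdot)$ hides only absolute constants. Let $\Delta(Y)$ be the set of distributions on $Y$. For real functions on a finite set $Y$, write $\phi(S)=\sum_{y\in S}\phi(y)$, and let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ be the Euclidean inner product and norm. For $g,g'\in\Delta(Y)$ and $\phi:Y\to[0,1]$, we have $\ip{g-g'}{\phi}\le\TV{g}{g'}$.

\subsection{Generative (mis)calibration}
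For a partition $\Pi$ of $Y$, the \emph{coarsening} $\phi^\Pi$ replaces $\phi$ by its average on each block. Coarsening is an orthogonal projection that fixes constants, so
\begin{equation}\label{eq:proj}
\ip{p^\Pi}{\phi}=\ip{p}{\phi^\Pi},\qquad \|\phi^\Pi\|\le\|\phi\|,\qquad \phi^\Pi(Y)=\phi(Y).
\end{equation}
Fix any rule that assigns a partition $\Pi(g)$ to each $g\in\Delta(Y)$, and define
$$\Mis(g,p):=\TV{p^{\Pi(g)}}{g}.$$
This includes the measures $\Mis_b$ of \citet{KV} for every number of bins $b$. Our lower bounds hold for every rule. When the blocks are the level sets $P$ of $g$, we write $\Mis_\infty(g,p)$, which equals $\frac12\sum_P|p(P)-g(P)|$.

\subsection{A moment inequality}
The Kearns--Saul inequality \citep{KS}, proved in \citet{BK}, states that for $0<q<1/2$ and real $\lambda$,
$$\ln(1-q+qe^\lambda)\le q\lambda+\frac{(1-2q)\lambda^2}{4\ln((1-q)/q)}.$$
Let $q=e^{-\ell}$ with $\ell\ge1$. Then $-\ln(1-q)\le2q\ell$, so $(1-2q)\ell\le\ln((1-q)/q)$. Taking $\lambda=2\ell v$ gives
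\begin{equation}\label{eq:ks}
\ln\bigl(1-q+qe^{2\ell v}\bigr)\le \ell v^2+2q\ell v\qquad\text{for all real }v.
\end{equation}

\section{The model}\label{sec:model}

A fixed surjection $f:X\to Y$ maps documents to a finite set of factoids, which includes an empty fact $\bot$. Put $\Yo:=Y\setminus\{\bot\}$ and $K:=|\Yo|$. A document distribution $D_L$ is drawn from a prior $D_{\mathrm{world}}$, and $p$ is the law of $f(x)$ for $x\sim D_L$. The facts are $F:=\mathrm{supp}(p)\cup\{\bot\}$, and the hallucinations are $H:=Y\setminus F$.

The corpus $\x=(x_1,\ldots,x_n)$ is drawn i.i.d.\ from $D_L$. Let $c(y)$ count its documents with factoid $y$, and let $\hat p:=c/n$. The observed and unobserved factoids are
$$\Oo:=\{y\in\Yo\mid c(y)>0\},\qquad O:=\Oo\cup\{\bot\},\qquad U:=Y\setminus O.$$
An algorithm, possibly randomized, maps $\x$ to a document distribution. We write $g\in\Delta(Y)$ for the induced distribution of factoids. The hallucination rate is $g(H)$.

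\begin{definition}[Capacity]
An algorithm has \emph{capacity} $B$ if $g$ always lies in a fixed family $\G\subseteq\Delta(Y)$ with $|\G|\le e^B$.
\end{definition}
The family may depend on $n$ and on $D_{\mathrm{world}}$. There is no limit on the time or memory used during training.

\subsection{Factoid assumptions}
The first definition is from \citet{KV}, with the corpus size made explicit.

\begin{definition}[Sparsity and regularity]
The world is \emph{$s$-sparse} if $|F|\le e^{-s}|H|$ almost surely. For $r\ge1$, it has \emph{$r$-regular facts}, respectively \emph{$r$-regular probabilities}, at size $n$ if for every possible corpus $\x$ of that size and every $y\in U$,
$$\Pr[y\in F\mid\x]\le\frac r{|U|}\E\bigl[|F\cap U|\bigm|\x\bigr],\qquad\text{respectively}\qquad\E[p(y)\mid\x]\le\frac r{|U|}\E[p(U)\mid\x].$$
We call the world \emph{$r$-regular up to $n$} if the first condition holds at size $n$ and the second holds at sizes $0,1,\ldots,n$.
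\end{definition}

Since $|F\cap U|+|O|=|F|$ and $H\subseteq U$, an $s$-sparse world that is $r$-regular up to $n$ satisfies
\begin{equation}\label{eq:reg}
\max_{y\in U}\Pr[y\in F\mid\x]+|O|\max_{y\in U}\E[p(y)\mid\x]\le\frac{r\E[|F|\mid\x]}{|U|}\le re^{-s}.
\end{equation}

\begin{definition}[Symmetry]
The world is \emph{symmetric} if $X=Y$, $f$ is the identity, and the law of $p$ is invariant under permutations of $\Yo$.
\end{definition}
A symmetric world takes any list of frequencies, possibly random, and assigns it to factoids at random. Such a world is $1$-regular up to every $n$. The permuted power laws of \citet{KV} are of this kind.

\section{Guarantees}\label{sec:guarantees}

Let $c_1\ge c_2\ge\cdots$ be the counts of the factoids in $\Yo$, padded with zeros. The monofact and overflow estimates are
$$\MF:=\frac{|\{i\mid c_i=1\}|}{n},\qquad\OF_m:=\MF+\frac1n\sum_{i>m:\ c_i\ge2}c_i .$$

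\begin{corollary}\label{cor:over}
Let $\delta\in(0,1/2]$ and $s\ge1+\ln r$, and let the world be $s$-sparse and $r$-regular up to $n$. Put
$$\ell:=\max\Bigl\{s,\ \ln\frac{|Y|}{2n}\Bigr\}-\ln r,\qquad m:=1+\left\lceil\frac{B+\ln(8n^2/\delta)}{\ell}\right\rceil .$$
Every algorithm of capacity $B$ satisfies, with probability at least $1-\delta$,
$$g(H)\ge\OF_m-\Mis(g,p)-\frac{3re^{-s}}{\delta}-4\sqrt{\frac{\ln(16/\delta)}{n}}.$$
\end{corollary}

The optimal rate requires finer accounting of both the value and the cost of a fact. For the value, let $N_t:=|\{y\in\Yo\mid c(y)=t\}|$ and $k:=\lceil n^{1/3}\rceil$. For $y\in\Oo$ with $c(y)=t$, set
\begin{equation}\label{eq:what}
\hat w(y):=\begin{cases}\dfrac{(t+1)N_{t+1}}{nN_t}&\text{if }t<k,\\[2mm] t/n&\text{if }t\ge k.\end{cases}
\end{equation}
Note that $\hat w(y)\le1$ and $\hat w(\Oo)\le2$. For the cost, given $\alpha:\Oo\to[0,1]$ with sum $|\alpha|$, set
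$$R(\alpha):=|\alpha|\ln\frac{eK}{|\alpha|}-\sum_{y\in\Oo}h(\alpha(y)),\qquad R(0):=0.$$
The function $R$ is continuous. It is convex, being the sum of $|\alpha|\ln(eK)$ and the convex terms $\alpha(y)\ln(\alpha(y)/|\alpha|)$ and $(1-\alpha(y))\ln(1-\alpha(y))$. Define
$$V(w,B):=\max\{\ip{w}{\alpha}\mid R(\alpha)\le B\},\qquad\Rate_B:=\bigl(1-\hat p(\bot)-V(\hat w,B)\bigr)_+ .$$
Like $\MF$, the estimate $\Rate_B$ depends on the corpus only through its counts. Finally, let
$$\eps:=e^{-s}+n^{-1/6}+\frac{\ln(n|Y|)}{\sqrt B}.$$

\begin{corollary}\label{cor:sharp}
Let $s\ge1$ and $B>0$, and let the world be $s$-sparse and symmetric. Every algorithm of capacity $B$ satisfies
$$\E\Bigl[\bigl(\Rate_B-\Mis(g,p)-g(H)\bigr)_+\Bigr]=\Oh(\eps).$$
Moreover, the infimum of $\E[g(H)+\Mis_\infty(g,p)]$ over these algorithms is within $\Oh(\eps)$ of $\E[\Rate_B]$.
\end{corollary}
By Markov's inequality, $g(H)\ge\Rate_B-\Mis(g,p)-\Oh(\eps/\delta)$ with probability at least $1-\delta$.

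\paragraph{Example: equally frequent facts.}
If there are $N$ facts, all observed and of equal weight, then convexity shows that a constant $\alpha$ is optimal. Its cost is
$$N\bigl(\alpha\ln(K/N)+\alpha+(1-\alpha)\ln(1-\alpha)\bigr).$$
Each retained fact thus costs between $\ln(K/N)$ and $\ln(K/N)+1$ nats. Here $s\approx\ln(K/N)$, so the price $\ell$ in Corollary~\ref{cor:over} is correct to within about one nat.

\subsection{Analysis approach}
We extract from $g$ a fractional list of the factoids that it favors. For $\tau\ge0$ and $d\in\mathbb N$, let $\psi_{g,\tau,d}$ maximize
\begin{equation}\label{eq:psi}
\ip{g}{\psi}-\frac\tau2\|\psi\|^2\qquad\text{over }\psi:Y\to[0,1]\text{ with }\psi(Y)\le d,
\end{equation}
with ties broken by a fixed rule. Given $O$ and $\Pi$, the \emph{score} of a list $\psi$ is
$$Z(\psi):=\psi(O)+\psi^\Pi(O)-\|\psi\|^2 .$$
If $\psi$ is the indicator of a union of blocks $S$, its score is $|S\cap O|-|S\setminus O|$. One can think of $Z$ as the number of facts memorized.

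\begin{theorem}\label{thm:main}
Let $O\subsetneq Y$ and $U:=Y\setminus O$, and let $\nu$ be a distribution over $p\in\Delta(Y)$ under which $O\subseteq F$ almost surely. For every $g\in\Delta(Y)$, partition $\Pi$ and $\tau\ge0$, with $Z:=Z(\psi_{g,\tau,|O|})$,
\begin{multline*}
\E_{p\sim\nu}\Bigl[\Bigl(p(U)+\sum_{y\in O}\min\{p(y),\tau\}-\tau Z-\TV{p^\Pi}{g}-g(H)\Bigr)_+\Bigr]\\
\le\max_{y\in U}\Pr_\nu[y\in F]+|O|\max_{y\in U}\E_\nu[p(y)].
\end{multline*}
\end{theorem}
The hypotheses and the right-hand side are those of Theorem~1 of \citet{KV}. The gain is the term $\sum_{y\in O}\min\{p(y),\tau\}-\tau Z$. When $\tau$ is the $Z$th largest probability in $O$, this is the mass of all observed facts except the $Z$ heaviest. The corollaries follow by showing that an algorithm of small capacity is unlikely to score well.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first prove a slightly stronger statement, which Corollary~\ref{cor:sharp} will also use.

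\begin{lemma}\label{lem:list}
In the setting of Theorem~\ref{thm:main}, let $\psi:=\psi_{g,\tau,|O|}$. Then
$$1-g(H)-\TV{p^\Pi}{g}\le\sum_{y\in O}p(y)\psi^\Pi(y)+\tau\bigl(\psi(O)-\|\psi\|^2\bigr)+W,$$
where $W\ge0$ and $\E_\nu[W]\le\max_{y\in U}\Pr_\nu[y\in F]+|O|\max_{y\in U}\E_\nu[p(y)]$.
\end{lemma}
\begin{proof}
The indicator $\one_O$ is feasible in \eqref{eq:psi}, so first-order optimality gives $\ip{g-\tau\psi}{\one_O-\psi}\le0$. That is,
$$g(O)\le\ip g\psi+\tau\bigl(\psi(O)-\|\psi\|^2\bigr).$$
Since $\psi$ takes values in $[0,1]$, \eqref{eq:proj} gives
$$\ip g\psi\le\ip{p^\Pi}{\psi}+\TV{p^\Pi}{g}=\ip{p}{\psi^\Pi}+\TV{p^\Pi}{g}.$$
Also $1-g(H)=g(O)+g(F\cap U)$. The inequality therefore holds with
$$W:=g(F\cap U)+\sum_{y\in U}p(y)\psi^\Pi(y).$$
Neither $g$ nor $\psi^\Pi$ depends on $p$. Since $g(U)\le1$ and $\psi^\Pi(U)\le\psi(Y)\le|O|$, the bound on $\E_\nu[W]$ follows.
\end{proof}

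\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $0\le\psi^\Pi\le1$, each $y$ satisfies
$$p(y)\psi^\Pi(y)\le(p(y)-\tau)_++\tau\psi^\Pi(y)=p(y)-\min\{p(y),\tau\}+\tau\psi^\Pi(y).$$
Sum over $O$ and substitute in Lemma~\ref{lem:list}. The expression inside the positive part in the theorem is then at most $W$.
\end{proof}

We record three properties of $\psi=\psi_{g,\tau,d}$ for later use. A positive coordinate in \eqref{eq:psi} can always be decreased, so optimality forces $\tau\psi\le g$ pointwise. Together with \eqref{eq:proj}, this shows that for $\tau>0$ the function $v:=(\psi+\psi^\Pi)/2$ satisfies
\begin{equation}\label{eq:v}
0\le v\le1,\qquad\|v\|\le\|\psi\|,\qquad v(Y)\le1/\tau.
\end{equation}

\section{Upper bounds on hallucination rate}\label{sec:upper}

This section shows that $\Rate_B$ is attainable. The algorithm stores a subset of the observed facts exactly. With the remaining probability it either guesses, which preserves calibration, or outputs $\bot$, which avoids hallucination.

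\begin{theorem}\label{thm:upper}
For every $Y$, $n$, $B>0$ and $\lambda\in[0,1]$, there is an algorithm of capacity $B$ such that, in every $s$-sparse symmetric world with $s\ge1$,
$$g(H)\le\lambda\Rate_B+\Oh(\eps)\quad\text{almost surely},\qquad\E\Bigl[\bigl(\Mis_\infty(g,p)-(1-\lambda)\Rate_B\bigr)_+\Bigr]=\Oh(\eps).$$
\end{theorem}

\paragraph{Rounding the weights.}
Both this proof and that of Corollary~\ref{cor:sharp} group the facts by weight. Put
$$L:=\ln(n|Y|),\qquad\gamma:=\max\{L/\sqrt B,\ 1/n\}\le\eps.$$
We may assume that $\gamma$ is below a small absolute constant. Otherwise both results are trivial, with an algorithm whose output is constant. Let $w$ be $\hat w$ rounded down to the grid consisting of $0$ and the powers of $1/(1+\gamma)$ in $[\gamma/n,1]$. The grid has $T=\Oh(L/\gamma)$ points. Since $\hat w(\Oo)\le2$, $|\Oo|\le n$ and $L^2\le\gamma^2B$,
\begin{equation}\label{eq:round}
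0\le w\le\hat w,\qquad(\hat w-w)(\Oo)\le4\gamma,\qquad TL=\Oh(\gamma B).
\end{equation}
\emph{Group $j$} consists of the $n_j$ members of $\Oo$ on which $w$ takes its $j$th grid value $w_j$. Empty groups are omitted from sums and products. A \emph{placement} is a choice of disjoint subsets of $\Yo$ with sizes $n_j$.

\begin{lemma}\label{lem:cover}
There is a family $\mathcal S$ of at most $e^B/(n+1)^2$ subsets of $\Yo$ such that, for every corpus, some $S\in\mathcal S$ satisfies $S\subseteq\Oo$ and $\hat w(S)\ge V(\hat w,B)-\Oh(\gamma)$.
\end{lemma}
\begin{proof}
Given a corpus, take a maximizer for $V(\hat w,B)$ and average it over each group. This preserves its sum and its inner product with $w$, and it does not increase $R$ because $h$ is concave. Now multiply by $1-C\gamma$, where $C$ is an absolute constant chosen below. By convexity, $R(0)=0$ and \eqref{eq:round}, the resulting $\alpha$ satisfies
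$$R(\alpha)\le(1-C\gamma)B,\qquad\ip w\alpha\ge V(\hat w,B)-(4+2C)\gamma.$$
Let $\alpha_j$ be its value on group $j$. Put $m_j:=\lceil\alpha_jn_j\rceil$ and $M:=\sum_jm_j$. Call an $M$-subset of $\Yo$ \emph{good} for a placement if it has exactly $m_j$ elements in each group $j$. A good set $S$ lies in $\Oo$ and has $\hat w(S)\ge\ip w\alpha$. A uniformly random $M$-subset is good with probability
$$\rho:=\prod_j\binom{n_j}{m_j}\Big/\binom KM.$$

We have $\ln\binom KM\le M\ln(eK/M)$ and $\ln\binom{n_j}{m_j}\ge n_jh(m_j/n_j)-\ln(n_j+1)$. The function $u\ln(eK/u)$ is increasing and subadditive on $[0,K]$, so each rounding of $\alpha_jn_j$ to $m_j$ raises it by at most $\ln(eK)$. The same rounding changes $n_jh(\alpha_j)$ by at most $\ln(en_j)$, since $|h(a)-h(a')|\le h(|a-a'|)$ and $h(z)\le z\ln(e/z)$. Hence
\begin{equation}\label{eq:rho}
\ln(1/\rho)\le(1-C\gamma)B+C'TL
\end{equation}
for an absolute constant $C'$ that does not depend on $C$.

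Fix the numbers $(n_j,m_j)_j$. There are at most $K^n$ placements. If we draw $\lceil(1+n\ln K)/\rho\rceil$ random $M$-subsets, the probability that some placement has no good subset among them is at most $1/e$. So there is a list of this length that serves every placement. Let $\mathcal S$ be the union of one such list for each choice of $(n_j,m_j)_j$ that arises from a corpus. There are at most $(n+1)^{2T}$ choices, so \eqref{eq:rho} gives
$$\ln\bigl((n+1)^2|\mathcal S|\bigr)\le(1-C\gamma)B+\Oh(TL).$$
The hidden constant does not depend on $C$. By \eqref{eq:round}, the right-hand side is at most $B$ for large enough $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm is as follows.
\begin{enumerate}
\item Choose $S\in\mathcal S$ as in Lemma~\ref{lem:cover}.
\item Let $a$ be $\min\{\hat w(S),1-\hat p(\bot)\}$ rounded down to a multiple of $1/n$. Let $u:=1-\hat p(\bot)-a$.
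\item Spread mass $a$ uniformly over $S$ and mass $\lambda u$ uniformly over $\Yo\setminus S$. Give the rest to $\bot$.
\end{enumerate}
If $S$ is empty then $a=0$, and $\Yo\setminus S$ is nonempty in a sparse world. The output is determined by $(S,a,u)$, so the capacity is $B$. Since $S\subseteq F$, we have $g(H)\le\lambda u$. Also
$$u\le\bigl(1-\hat p(\bot)-\hat w(S)\bigr)_++1/n\le\Rate_B+\Oh(\gamma).$$
Every level set of $g$ is a union of some of $S$, $\{\bot\}$ and $\Yo\setminus S$. So $\Mis_\infty(g,p)$ is at most the total variation distance between the masses that $p$ and $g$ give these three sets. Using $p(S)\le1-p(\bot)$ in the second step,
\begin{align*}
\Mis_\infty(g,p)&\le(1-\lambda)u+|p(\bot)-\hat p(\bot)|+|p(S)-a|\\
&\le(1-\lambda)u+2|p(\bot)-\hat p(\bot)|+|p(S)-\hat w(S)|+1/n.
\end{align*}
Finally, $\E|p(\bot)-\hat p(\bot)|\le n^{-1/2}$, and Lemma~\ref{lem:gt} with $\phi=\one_S$ gives $\E|p(S)-\hat w(S)|=\Oh(n^{-1/6})$.
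\end{proof}

\section{Proofs of Corollaries}\label{sec:cors}

In both proofs, $\nu$ is the posterior of $p$ given the corpus, $\Pi=\Pi(g)$, and $\tau$ is a function of the corpus. Conditioning also on the algorithm's random choices leaves $\nu$ unchanged.

\subsection{Semi-regular worlds}
Regularity concerns one factoid at a time. Applied along the corpus, it also controls sets of factoids.

\begin{lemma}\label{lem:spread}
Under the assumptions of Corollary~\ref{cor:over}, let $q:=e^{-\ell}$. Then $\Pr[S\subseteq\Oo]\le q^{|S|}$ for all $S\subseteq\Yo$.
\end{lemma}
\begin{proof}
Let $\eta:=|Y|/(1+e^{-s})\ge|Y|/2$. Sparsity gives $|H|\ge\eta$ and $|\Oo|\le d_0:=\min\{n,e^{-s}\eta\}$. Note that $rd_0/\eta\le q$.

List $\Oo$ as $y_1,y_2,\ldots$ in order of first appearance. Let $U_t\supseteq H$ be the unobserved set after $t$ documents. Let $E$ be an event determined by the documents up to the first appearance of $y_{j-1}$, or the sure event if $j=1$. Let $E_t$ be the event that $E$ holds and exactly $j-1$ members of $\Yo$ appear in the first $t$ documents. Then $E_t$ is determined by those documents, and regular probabilities at size $t$ give
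\begin{align*}
\Pr[E,\ y_j=y]&=\sum_{t<n}\Pr[E_t,\ y\in U_t,\ f(x_{t+1})=y]\\
&\le\frac r\eta\sum_{t<n}\Pr[E_t,\ f(x_{t+1})\in U_t]\le\frac r\eta\Pr[E].
\end{align*}
The last step holds because the events in the sum are disjoint. By induction, the elements of $S$ occupy any prescribed positions in the list with probability at most $(r/\eta)^{|S|}$. There are at most $d_0^{|S|}$ choices of positions.
\end{proof}

\begin{lemma}\label{lem:score}
Under the same assumptions, fix $g$, $d$, $\tau>0$ and $u\ge0$ independently of the corpus. Then
$$\Pr\bigl[Z(\psi_{g,\tau,d})>1+2q/\tau+u/\ell\bigr]\le e^{-u}.$$
\end{lemma}
\begin{proof}
By \eqref{eq:v} and $2v(\bot)-v(\bot)^2\le1$,
$$Z\le2v(O)-\|v\|^2\le1+2v(\Oo)-\sum_{y\in\Yo}v(y)^2.$$
Expanding the product over $\Oo$ and applying Lemma~\ref{lem:spread},
$$\E\bigl[e^{2\ell v(\Oo)}\bigr]=\sum_{S\subseteq\Yo}\Pr[S\subseteq\Oo]\prod_{y\in S}\bigl(e^{2\ell v(y)}-1\bigr)\le\prod_{y\in\Yo}\bigl(1-q+qe^{2\ell v(y)}\bigr).$$
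Now \eqref{eq:ks} and \eqref{eq:v} give $\E[e^{\ell(Z-1)}]\le e^{2q\ell/\tau}$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:over}]
Take $\tau:=c_m/n$ if $c_m\ge2$, and $\tau:=0$ otherwise. Let $\zeta:=\sqrt{\ln(16/\delta)/n}$. We may assume $\zeta\le1$. We use four estimates.
\begin{enumerate}
\item By Theorem~\ref{thm:main}, \eqref{eq:reg} and Markov's inequality, except with probability $\delta/2$,
$$g(H)+\Mis(g,p)\ge p(U)+\sum_{y\in O}\min\{p(y),\tau\}-\tau Z-\frac{2re^{-s}}\delta.$$
\item There are at most $n^2e^B$ possible triples $(g,\tau,|O|)$ with $\tau>0$. Apply Lemma~\ref{lem:score} to each, with $u=B+\ln(8n^2/\delta)$. Except with probability $\delta/8$, we get $\tau Z\le\tau m+2q$.
\item The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} states that the empirical distribution function of $n$ i.i.d.\ real variables is uniformly within $z$ of the true one, except with probability $2e^{-2nz^2}$. Apply it to the variables $p(f(x_i))$, given $D_L$. Except with probability $\delta/8$, all sets $A_z=\{y\mid p(y)>z\}$ satisfy $p(A_z)\le\hat p(A_z)+\zeta$. Then
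$$\sum_y(p(y)-\tau)_+=p(A_\tau)-\tau|A_\tau|\le\sum_y(\hat p(y)-\tau)_++\zeta.$$
\item By \eqref{eq:missing} with $\delta'=\delta/8$, except with probability $\delta/4$, we have $p(U)\ge\MF-4\zeta$.
\end{enumerate}
All four hold with probability at least $1-\delta$. If $\tau=0$, then $\OF_m=\MF$, and items 1 and 4 give the result. If $\tau>0$, item 3 gives
$$p(U)+\sum_{y\in O}\min\{p(y),\tau\}\ge\sum_{y\in Y}\min\{p(y),\tau\}\ge\sum_{y\in\Yo}\min\{\hat p(y),\tau\}-\zeta=\tau m+\OF_m-\zeta.$$
Combine this with items 1 and 2, and use $2q\le2re^{-s}\le re^{-s}/\delta$.
\end{proof}

\subsection{Symmetric worlds}
Lemma~\ref{lem:score} charges the same price for every fact. To get the optimal rate, we keep the weights inside the exponential moment.

Condition on the histogram $(N_t)_{t\ge1}$. This fixes $N:=|\Oo|$, the group sizes $n_j$ of Section~\ref{sec:upper}, and $V(w,B)$. By symmetry, the placement of the groups is uniformly random. In this subsection, let $q:=N/K$. Sparsity gives $q\le e^{-s}$.

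\begin{lemma}\label{lem:sharp}
There is a $\tau\ge0$, depending only on the histogram, with the following property. Write $\psi=\psi_{g,\tau,N+1}$ and $\Pi=\Pi(g)$ for each $g\in\G$. Then, over a uniformly random placement,
$$\E\Bigl[\max_{g\in\G}\Bigl(\sum_{y\in\Oo}w(y)\psi^\Pi(y)+\tau\bigl(\psi(O)-\|\psi\|^2\bigr)-V(w,B)\Bigr)_+\Bigr]\le6q+\Oh(\gamma).$$
\end{lemma}
\begin{proof}
If $V(w,B)=w(\Oo)$, take $\tau=0$ and the left-hand side vanishes. So assume $V(w,B)<w(\Oo)$. In particular $N\ge1$ and $w\ne0$. Let $\ell:=\ln(1/q)\ge1$.

\emph{Step 1: choosing $\tau$.} Consider the equation
\begin{equation}\label{eq:theta}
\sum_j\frac{n_je^{\beta w_j}}{K+\theta e^{\beta w_j}}=1.
\end{equation}
Its left-hand side is strictly increasing in $\beta$, and strictly decreasing to $0$ in $\theta\ge0$. Since $N<K$, there is a $\beta_0>0$ that solves it with $\theta=0$. For $\beta>\beta_0$ there is a unique solution $\theta>0$. It is continuous and increasing in $\beta$, and tends to $0$ as $\beta\downarrow\beta_0$. Let $\alpha$ take the value
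\begin{equation}\label{eq:logistic}
\alpha_j:=\frac{\theta e^{\beta w_j}}{K+\theta e^{\beta w_j}}
\end{equation}
on group $j$, so that $|\alpha|=\theta$. As $\beta\downarrow\beta_0$, we have $R(\alpha)\to0$. As $\beta\to\infty$, we have $\ip w\alpha\to w(\Oo)>V(w,B)$, so eventually $R(\alpha)>B$. Fix a $\beta$ with $R(\alpha)=B$, and set $\tau:=\ell/\beta$.

Substituting $\beta w_j=\ln\frac{\alpha_j}{1-\alpha_j}+\ln\frac K\theta$ gives
\begin{equation}\label{eq:Lambda}
\Lambda:=\beta\ip w\alpha-B=-\sum_jn_j\ln(1-\alpha_j)-\theta.
\end{equation}
Since $-\ln(1-z)\ge z$, we have $\Lambda\ge0$. As $\ip w\alpha\le V(w,B)\le2$, it follows that
\begin{equation}\label{eq:beta}
B+\Lambda\le\beta V(w,B),\qquad\beta\ge B/2.
\end{equation}

\emph{Step 2: passing to independent factoids.} Fix $g\in\G$, which fixes $\psi$ and $\Pi$, and put
$$\Gamma_g:=\beta\sum_{y\in\Oo}w(y)\psi^\Pi(y)+\ell\bigl(\psi(\Oo)-\|\psi\|^2\bigr).$$
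Consider the experiment in which each $y\in\Yo$ independently joins group $j$ with probability $n_j/K$, and joins no group with probability $1-q$. Write $\mathbb E'$ for its expectation. Let $E$ be the event that every group $j$ gets exactly $n_j$ members. Given $E$, the placement is uniform. The sequence $\sigma(i):=i!\,e^i/i^i$ is increasing and is at most $e\sqrt i$ for $i\ge1$. Hence
$$\Pr[E]=\frac{\sigma(K)}{\sigma(K-N)\prod_j\sigma(n_j)}\ge e^{-J},\qquad J:=T(1+\ln n).$$
Let $\xi_y:=(1-\alpha_j)\exp\bigl(\beta w_j\psi^\Pi(y)+\ell\psi(y)\bigr)$ if $y$ joins group $j$, and $\xi_y:=1$ if it joins none. On $E$, \eqref{eq:Lambda} shows that $\prod_y\xi_y=\exp(\Gamma_g+\ell\|\psi\|^2-\Lambda-\theta)$. The $\xi_y$ are positive and independent, so
\begin{equation}\label{eq:indep}
\E\bigl[e^{\Gamma_g}\bigr]\le\exp\bigl(J+\Lambda+\theta-\ell\|\psi\|^2\bigr)\prod_{y\in\Yo}\mathbb E'[\xi_y].
\end{equation}

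\emph{Step 3: one factoid.} Fix $y$, and abbreviate $a=\psi^\Pi(y)$ and $v=v(y)=(\psi(y)+a)/2$. By \eqref{eq:theta} and \eqref{eq:logistic},
$$\sum_j\frac{n_j}K(1-\alpha_j)=q-\frac\theta K>0,\qquad\sum_j\frac{n_j}K(1-\alpha_j)e^{\beta w_j}=1.$$
H\"older's inequality therefore gives
$$\mathbb E'[\xi_y]=1-q+e^{\ell\psi(y)}\sum_j\frac{n_j}K(1-\alpha_j)e^{a\beta w_j}\le1-q+e^{\ell\psi(y)}\Bigl(q-\frac\theta K\Bigr)^{1-a}.$$
On $(0,1]$, the function $z\mapsto e^{\ell\psi(y)}z^{1-a}$ has derivative at least $1-a$. Its value at $q$ is $qe^{2\ell v}$. With $\kappa:=\ln(1-q+qe^{2\ell v})\in[0,2\ell v]$, we obtain $\mathbb E'[\xi_y]\le e^\kappa-(1-a)\theta/K$. Thus
\begin{align*}
\ln\mathbb E'[\xi_y]&\le\kappa-(1-a)e^{-\kappa}\,\theta/K\\
&\le\kappa-\theta/K+q(a+\kappa)&&\text{as }(1-a)e^{-\kappa}\ge1-a-\kappa\text{ and }\theta/K\le q\\
&\le\ell v^2+6q\ell v-\theta/K&&\text{by \eqref{eq:ks} and }a+\kappa\le4\ell v.
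\end{align*}

\emph{Step 4: summing.} Sum over the $K$ factoids and use \eqref{eq:v} with $\ell/\tau=\beta$. The product in \eqref{eq:indep} is at most $\exp(\ell\|\psi\|^2+6q\beta-\theta)$, so $\E[e^{\Gamma_g}]\le e^{J+\Lambda+6q\beta}$. Since $(z)_+\le e^z$ and $|\G|\le e^B$,
$$\E\Bigl[\max_{g\in\G}\bigl(\Gamma_g-B-\Lambda-J-6q\beta\bigr)_+\Bigr]\le1.$$
The expression inside the positive part in the lemma equals $\bigl(\Gamma_g+\ell\psi(\bot)\bigr)/\beta-V(w,B)$. By \eqref{eq:beta}, the expectation in the lemma is at most
$$6q+\frac{1+J+\ell}{\beta}=6q+\Oh(TL/B).$$
By \eqref{eq:round}, this is $6q+\Oh(\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Take $\tau$ from Lemma~\ref{lem:sharp}, and let $W'$ be the maximum that appears there. Apply Lemma~\ref{lem:list} to the algorithm's output $g$. Using \eqref{eq:round} and $V(w,B)\le V(\hat w,B)$,
\begin{multline*}
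1-\hat p(\bot)-V(\hat w,B)-\Mis(g,p)-g(H)\\
\le W+W'+4\gamma+|p(\bot)-\hat p(\bot)|+\Bigl|\sum_{y\in\Oo}\bigl(p(y)-\hat w(y)\bigr)\psi^\Pi(y)\Bigr|.
\end{multline*}
The right-hand side is nonnegative, so it also bounds $(\Rate_B-\Mis(g,p)-g(H))_+$. We have $\E[W]\le e^{-s}$ by \eqref{eq:reg}, and $\E[W']\le6e^{-s}+\Oh(\gamma)$ by Lemma~\ref{lem:sharp}. The fourth term has expectation at most $n^{-1/2}$, and the last has expectation $\Oh(n^{-1/6})$ by Lemma~\ref{lem:gt}. This proves the first claim. The second follows from the first and Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusions, limitations, and future work}\label{sec:conc}

A calibrated LM pays for a fact that it cannot store in the same way as for a fact that it never saw. In symmetric worlds the combined rate can be read from the training counts, and it can be exchanged for miscalibration one for one. The optimal model does not simply keep the most frequent facts. Equation~\eqref{eq:logistic} is the optimality condition for $V$, and it retains facts in a proportion that is logistic in their weight. Freedom in choosing which facts to keep shortens their description.

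The results have several limitations. Corollary~\ref{cor:over} assumes regular probabilities at all corpus sizes up to $n$, whereas the monofact bound needs them only at size $n$. The smaller sizes enter only through Lemma~\ref{lem:spread}. The matching upper bound is proved for symmetric worlds and for $\Mis_\infty$, and its algorithm is not efficient. Our errors are additive, so the bounds say little about very small hallucination rates, and we do not claim that the terms in $\eps$ are optimal. Finally, $B$ counts every bit available at generation time, including any database that the model consults.

Measured factual capacities of transformers are well below their nominal description lengths \citep{AL}. It would be interesting to learn whether $\Rate_B$, evaluated at a measured capacity, predicts the hallucination rates of trained models. Extending the optimal rate to prompts and to documents with several facts is also left for future work.

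\appendix
\section{Good--Turing estimator bounds}\label{sec:gt}

We use the following bound from \citet[Appendix A]{KV}, which rests on \citet{MO} and \citet{BK}. For $n$ i.i.d.\ samples from a discrete distribution and $\delta'\in(0,1/3]$, with probability at least $1-\delta'$, the mass of the unsampled elements is at least the fraction of samples that occur once, minus $\sqrt{6\ln(2/\delta')/n}$.

In our setting the unsampled mass is $p(U)+p(\bot)\one[c(\bot)=0]$. Its second term exceeds $\ln(1/\delta')/n$ with probability at most $\delta'$. So with probability at least $1-2\delta'$,
\begin{equation}\label{eq:missing}
p(U)\ge\MF-\sqrt{\frac{6\ln(2/\delta')}n}-\frac{\ln(1/\delta')}n.
\end{equation}

The next lemma concerns the estimator \eqref{eq:what}. Estimates of this kind are known \citep{DM,OS}. We prove the form that we need.

\begin{lemma}\label{lem:gt}
In a symmetric world, let $\phi:Y\to[0,1]$ be determined by the corpus and independent randomness. Then
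$$\E\Bigl|\sum_{y\in\Oo}\bigl(p(y)-\hat w(y)\bigr)\phi(y)\Bigr|=\Oh(n^{-1/6}).$$
\end{lemma}
\begin{proof}
Let $M_t$ be the $p$-mass of the class $\{y\in\Yo\mid c(y)=t\}$, and let $\bar p(y):=M_t/N_t$ on that class. We replace $p$ by $\bar p$, and then $\bar p$ by $\hat w$. We use twice that $\E\|p-\hat p\|^2\le1/n$.

\emph{Within a class.} The posterior of $p$ is invariant under permutations within the classes, because the prior and the likelihood are. So we may apply independent uniform permutations $\pi$ to $p$ on the classes. On a class of size $N_t\ge2$, the sum $\sum_yp(\pi y)\phi(y)$ has mean $\sum_y\bar p(y)\phi(y)$ and variance
$$\frac1{N_t-1}\sum_y\bigl(p(y)-\bar p(y)\bigr)^2\sum_y\bigl(\phi(y)-\bar\phi\bigr)^2\le\sum_y\bigl(p(y)-\hat p(y)\bigr)^2,$$
where $\bar\phi$ is the class average. The inequality holds because $\sum_y(\phi(y)-\bar\phi)^2\le N_t/4$ and $\hat p$ is constant on the class. Classes of size one contribute nothing. Hence $\E|\sum_{y\in\Oo}(p(y)-\bar p(y))\phi(y)|\le n^{-1/2}$.

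\emph{Large counts.} It remains to bound
$$\sum_{y\in\Oo}|\bar p(y)-\hat w(y)|\le Q+\sum_{y:\,c(y)\ge k}|p(y)-\hat p(y)|,\qquad Q:=\sum_{t=1}^{k-1}\Bigl|M_t-\frac{(t+1)N_{t+1}}n\Bigr|.$$
At most $n/k$ factoids have count at least $k$. By Cauchy--Schwarz, their contribution has expectation at most $k^{-1/2}$.

\emph{Small counts.} Fix $p$ and extend the corpus to an infinite i.i.d.\ sequence. Let $Q_i$ be $Q$ computed from the first $i$ samples, keeping $k$ and the denominator $n$ unchanged. Let $n'$ be an independent Poisson variable of mean $n$. With $n'$ samples, the counts are independent Poisson variables. The terms
$$p(y)\one[c(y)=t]-\frac{t+1}n\one[c(y)=t+1],\qquad y\in\Yo,$$
are then independent with mean zero. Their sum has variance
$$\frac{(t+1)(t+2)\E[N_{t+2}]+(t+1)^2\E[N_{t+1}]}{n^2}.$$
Since $\sum_tt\E[N_t]\le n$, these variances add up to at most $2k/n$ over $t<k$. Thus $\E[Q_{n'}]\le k\sqrt{2/n}$.

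Finally we compare $n'$ with $n$. If sample $i+1$ is a factoid $y$ with previous count $j$, then $|Q_{i+1}-Q_i|\le2p(y)\one[j<k]+2k/n$. The identity
$$z\Pr[\mathrm{Bin}(i,z)=j]=\frac{j+1}{i+1}\Pr[\mathrm{Bin}(i+1,z)=j+1]$$
gives $\sum_yp(y)^2\Pr[\mathrm{Bin}(i,p(y))<k]\le k/(i+1)$. So $\E|Q_{i+1}-Q_i|\le2k/(i+1)+2k/n$, and
$$\E|Q_{n'}-Q_n|\le\E\Bigl[|n'-n|\Bigl(\frac{2k}{n'+1}+\frac{4k}n\Bigr)\Bigr]=\Oh(k/\sqrt n).$$
The last step is Cauchy--Schwarz with $\E[(n'-n)^2]=n$ and $\E[(n'+1)^{-2}]\le2/n^2$. The total error is $\Oh(k/\sqrt n+k^{-1/2})=\Oh(n^{-1/6})$.
\end{proof}

\end{document}
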